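\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\W{\mathcal{W}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ind{\mathbb{I}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\SA}{SA-Regret}
\DeclareMathOperator{\DR}{D-Regret}

\begin{document}
\title{Discounted Online Convex Optimization:\\ The Price of Forgetting by Discounting Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplest way to forget in online learning is to act on discounted sums of past data. Yet the algorithms known to have small discounted regret for all discount factors rely on further devices, such as projections, restarts or conservative updates. We ask what discounting alone can achieve. Call an algorithm \emph{monotone} if it never lowers the weight of an expert when the history becomes more favorable to that expert under every discount factor. For two experts, we construct a monotone function of $O(\log T)$ discounted sums with uniform $O(\sqrt{\log T/(1-\lambda)})$ discounted regret. On intervals, monotonicity has a price, which we determine up to constants. The minimax adaptive regret rises from $\Theta(\sqrt T)$ to $\Theta(\sqrt{T\log T})$, and intervals of length $L$ lose a factor $\sqrt{\log L}$. For the squared loss, it rises from $\Theta(\log T)$ to $\Theta(\log^3T)$. With three experts, even uniform discounted regret fails: the factor $\sqrt{\log T}$ must become $\Omega(T^{1/6})$.
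\end{abstract}

\section{Introduction}
Online convex optimization (OCO) is played over $T$ rounds. In round $t$ the learner commits to a point $w_t$ of a convex set $\W$, and a convex loss $f_t$ is then revealed. When the environment changes, a guarantee on the whole horizon says little about recent performance, and two local measures are used instead:
\begin{equation}\label{eq:measures}
\max_{w\in\W}\sum_{s=1}^t\lambda^{t-s}\big(f_s(w_s)-f_s(w)\big)
\qquad\text{and}\qquad
\max_{w\in\W}\sum_{s\in J}\big(f_s(w_s)-f_s(w)\big).
\end{equation}
The first is the discounted regret with window $n=1/(1-\lambda)$. The second is the regret on an interval $J$.

\citet{Yang25} proved that smoothed online gradient descent (SOGD) has discounted regret $O(\sqrt{n\log T})$ for a whole range of windows at once. Its building block is the Discounted-Normal-Predictor (DNP) of \citet{KP10}, which plays an increasing function of a discounted sum of past bits. SOGD does not use this block in its pure form. Its predictors discard some bits (conservative updating), each predictor is fed the losses of the previous one, and its gradient descent experts forget through projections. This leads to the question of this paper: \emph{what can be achieved if the decision is simply an increasing function of discounted sums of the data?}

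We allow any number of discount factors and any increasing function, which may change with time, and call the resulting algorithms \emph{monotone}. The class contains DNP, discounted Hedge, exponential smoothing, and all their fixed mixtures. It only requires the learner to respect a comparison on which all discount factors agree. Online gradient descent (OGD) on $[0,1]$ already violates this requirement. The gains $(\frac12,-1,\frac12)$ have discounted sum $\frac12(1-\lambda)^2>0$ for every $\lambda$. Nevertheless, starting from $w=1$, they move OGD down, while the gains $(0,0,0)$ do not. We show that such behavior is necessary for optimal regret on intervals.

\subsection{Technical Challenge}
For upper bounds, the usual modular analysis is unavailable. A combiner in SOGD is safe because it observes the loss difference between its two inputs. That difference depends on the learner's past decisions and is not monotone in the data. If every level sees only the raw bits, no level knows whether its interventions have been profitable.

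For lower bounds, there is no shortage of information to exploit, since the discounted sums for all $\lambda$ determine the entire history. The obstruction has to come from the order alone.

\subsection{Our Solution and Contributions}
Our algorithm follows the sign of the shortest-window discounted sum that exceeds a random threshold. We rewrite this rule as a sequence of projections onto intervals, and use the upward length of the resulting path as a potential. A new bit translates the path rigidly, and the decay of the sums pays for changes of decision.

Our lower bounds compare two histories. In the first, a strongly negative period is followed by $L$ rounds of slightly positive drift. The second has slightly negative drift throughout, apart from a small fluctuation in its last $O(L/\log L)$ rounds. Every discount factor prefers the second history. A monotone learner that ignores such fluctuations must therefore ignore the real change too. In effect, it can use only $L/\log L$ of its $L$ fresh observations. Table~\ref{tab} lists the consequences.

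\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Problem & Measure & Unrestricted & Monotone (this paper)\\
\midrule
Two experts & $\DR(n)$, all $n\le T$ & $O(\sqrt{n\log(2T/n)})$ & $O(\sqrt{n\log(2T/n)})$\\
Two experts & $\SA(T)$ & $\Theta(\sqrt T)$ & $\Theta(\sqrt{T\log T})$\\
Two experts & $\SA(L)$, all $L$ & $O(\sqrt{L\log(2T/L)})$ & $\Theta(\sqrt{L\log L\log(2T/L)})$\\
Squared loss & $\SA(T)$ & $\Theta(\log T)$ & $\Theta(\log^3T)$\\
Three experts & $\max_{n\le T}\DR(n)/\sqrt n$ & $O(\sqrt{\log T})$ & $\Omega(T^{1/6})$\\
\bottomrule
\end{tabular}
\caption{The price of monotonicity. Section~\ref{sec:pre} defines the measures and gives sources for the third column. The lower bound in the third row is for $L\ge\log^4T$ and static regret $O(\sqrt{T\log T})$.}
\label{tab}
\end{table}

\paragraph{Clarification} Several ingredients are borrowed. A cascade over geometric windows with exponential confidence functions is due to \citet{KP10} and underlies SOGD. Choosing a window by significance tests goes back to \citet{Lepski90}, and random thresholds are in the spirit of \citet{KV05}. Our change of measure is of the kind used in change detection \citep{Lai98}. Writing the squared loss as a mixture of threshold problems is classical \citep{Schervish89}, as is the triangle inequality for choice probabilities \citep{BM60} that we adapt for three experts. No external theorem is needed in the proofs.

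\paragraph{Organization} Definitions and earlier work are in Section~\ref{sec:pre}. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:ana}. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries and Related Works}\label{sec:pre}
We first fix the setting, and then describe the closest results.

\subsection{Preliminaries}
We write $a^+=\max(a,0)$, $a^-=\max(-a,0)$, $\ind[\cdot]$ for indicators and $\Pi$ for projections. Logarithms are natural, and all hidden constants are absolute.

Three problems are considered.
\begin{itemize}
\item \emph{Two experts} (bit prediction): $\W=[0,1]$ and $f_t(w)=-b_tw$ with $b_t\in[-1,1]$.
\item \emph{Squared loss}: $\W=[0,1]$ and $f_t(w)=(w-b_t)^2$ with $b_t\in[0,1]$.
\item \emph{$N$ experts}: $\W$ is the simplex and $f_t(w)=-\sum_ib^i_tw^i$ with gains $b^i_t\in[-1,1]$.
\end{itemize}
All regrets of an algorithm are worst-case over the data. $\DR(n)$ is the supremum over $t\le T$ of the first quantity in \eqref{eq:measures}, with $\lambda=1-1/n$. $\SA(L)$ is the supremum of the second over intervals $J\subseteq[T]$ of length at most $L$. The \emph{adaptive regret} is $\SA(T)$, and the \emph{static regret} is the regret on $J=[T]$.

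\begin{dfn}
For $b,b'\in\R^t$, write $b\preceq b'$ if $\sum_s\lambda^{t-s}b_s\le\sum_s\lambda^{t-s}b'_s$ for all $\lambda\in(0,1)$. A function $\phi$ is monotone if $b\preceq b'$ implies $\phi(b)\le\phi(b')$. An algorithm on $[0,1]$ is monotone if each $w_t$ is a monotone function of $(b_1,\dots,b_{t-1})$. An algorithm for $N$ experts is monotone if the weight of any expert $i$ after history $b'$ is at least its weight after history $b$ whenever $b^i-b^j\preceq b'^i-b'^j$ for all $j$.
\end{dfn}
The order $\preceq$ is the one used to rank cash flows at all interest rates \citep{FM03}. Algorithms are deterministic and measurable, and may know $T$. By convexity, our lower bounds also cover randomized algorithms whose mean decision is monotone.

\subsection{Discounted and Adaptive Online Learning}
For a known discount factor, regret $O(\sqrt n)$ is attainable for experts \citep{FH08} and for OCO \citep{ZBY24}. For intervals, OGD with a fixed step size has adaptive regret $O(\sqrt T)$ by the analysis of \citet{Z03}, and \citet{HS07} obtain $O(\log T)$ for curved losses. Guarantees for all lengths at once were introduced by \citet{DGS15} and improved to $O(\sqrt{L\log T})$ by \citet{Jun17}. The refinement $\log(2T/L)$ appears in \citet{Agg26}. Recently, \citet{Yang26} showed that such interval bounds imply the corresponding uniform discounted bounds. The algorithms they treat work by restarting base learners.

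\subsection{Strategies Based on Discounted Sums}
The original DNP is monotone. To obtain interval guarantees from it, \citet{DM19} project its state, and \citet{Zhang22} use conservative updating. The work closest to ours is that of \citet{AP13}, who determine the optimal bit predictors that depend on one discounted sum. For two discount factors they derive a system of differential inequalities, which they leave without an explicit solution. \citet{SV24} prove lower bounds for a different restricted class, namely learners with bounded recall. We know of no earlier bounds for the monotone class.

\section{Main Results}\label{sec:main}
We give the algorithm, then the matching lower bound, and then the results for the other two problems.

\subsection{Uniform Discounted Regret by Discounting Alone}
Fix an integer $K\ge1$ and let $H=16^K$. For $0\le k\le K$, define
\[
h_k=128(K-k+1),\quad u_k=4^kh_k,\quad n_k=16^kh_k,\quad \rho_k=e^{-1/n_k},\quad\theta_k=4^{-k}/64,
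\]
and the confidence function
\[
g_k(x)=\Pi_{[0,1]}\left[\frac{e^{\theta_k(x-u_k)}-1}{e^{\theta_ku_k}-1}\right].
\]
Level $k$ has window $n_k$, and its confidence rises from $0$ to $1$ on $[u_k,2u_k]$. In Algorithm~\ref{alg}, a confident level overrides all slower levels. The state consists of $K+1$ discounted sums of the raw bits and nothing else.

\begin{algorithm}[t]
\caption{Follow the Shortest Signal (FSS)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_{1,k}=0$ for $k=0,\dots,K$
\FOR{$t=1,\dots,T$}
\STATE Set $v=0$
\FOR{$k=K,K-1,\dots,0$}
\STATE $v\leftarrow\big(1-g_k(|x_{t,k}|)\big)\,v+g_k(|x_{t,k}|)\,\ind[x_{t,k}>0]$
\ENDFOR
\STATE Play $w_t=v$, observe $b_t$, and set $x_{t+1,k}=\rho_k(x_{t,k}+b_t)$ for all $k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
For two experts, FSS is monotone and has static regret $O(\sqrt H+T/\sqrt H)$. For all $n\ge1$ and $L\ge1$,
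\begin{align}
\DR(n)&=O\left(\sqrt{n\log\Big(2+\frac Hn\Big)}+\frac n{\sqrt H}\right),\label{eq:upD}\\
\SA(L)&=O\left(\sqrt{L\log(2L)\log\Big(2+\frac{H\log(2L)}L\Big)}+\frac L{\sqrt H}\right).\label{eq:upSA}
\end{align}
\end{thm}
\paragraph{Remark:} With $H=\Theta(T)$, the discounted regret is $O(\sqrt{n\log(2T/n)})$ for all $n\le T$. With $H=\Theta(T/\log T)$, it is $O(\sqrt{n\log T})$, the rate of SOGD, and
\[
\SA(L)=O\big(\sqrt{L\log(2L)\log(2T/L)}\big)\quad\text{for all }L\le T.
\]
Taking $b_t=-f_t'(w_t)$ extends the regret bounds to all $1$-Lipschitz convex losses on $[0,1]$.

\subsection{The Price on Intervals}
The extra factor $\sqrt{\log L}$ cannot be removed by any monotone algorithm.

\begin{thm}\label{thm:lower}
Let $T$ exceed an absolute constant, and let $\log^4T\le L\le T/4$. Every monotone algorithm for two experts with static regret at most $R$ satisfies
\[
\SA(L)=\Omega\left(\sqrt{L\log L\,\log\Big(2+\frac{T^2\log L}{R^2L}\Big)}\right).
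\]
\end{thm}
\paragraph{Remark:} Taking $L=\lfloor T/4\rfloor$ shows that the minimax adaptive regret of monotone algorithms is $\Theta(\sqrt{T\log T})$. Taking $R=O(\sqrt{T\log T})$ gives the third row of Table~\ref{tab}, because $\log T/\log L\le1+\log(T/L)$. More generally, for any $H\le T$, FSS has $R=O(T/\sqrt H)$, and Theorem~\ref{thm:lower} matches \eqref{eq:upSA} whenever $\log^4T\le L\le H/4$. So FSS attains the optimal trade-off with static regret at all these lengths simultaneously.

\subsection{Squared Loss}
For the squared loss, monotone algorithms are the increasing combinations of exponential smoothers. Here the price is larger.

\begin{thm}\label{thm:square}
For the squared loss, there is a monotone algorithm that depends on $O(\log T)$ discounted sums and has $\SA(L)=O(\log T\log^2(2L))$ for all $L\le T$. Every monotone algorithm has $\SA(T)=\Omega(\log^3T)$.
\end{thm}

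\subsection{Three or More Experts}
The restriction to two experts in Theorem~\ref{thm:upper} is necessary.

\begin{thm}\label{thm:three}
There is an absolute constant $c>0$ with the following property. If a monotone algorithm for $N\ge3$ experts has static regret at most $R$, then $\SA(L)\ge L/4$ for every integer $L\le\min\{T,cT/R\}$. Moreover, every monotone algorithm for $N\ge 3$ experts has
\[
\max_{n\in[T]}\frac{\DR(n)}{\sqrt n}=\Omega(T^{1/6}).
\]
\end{thm}
\paragraph{Remark:} The proof compares only histories that are ordered round by round. It therefore covers every algorithm in which an expert's weight cannot fall when its advantage over each rival weakly increases in each round. \citet{Yang25} argue informally that Hedge-type aggregation cannot serve several discount factors. Theorem~\ref{thm:three} proves a statement of this kind for all algorithms that share this property of Hedge.

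\section{Analysis}\label{sec:ana}
We prove the four theorems first, and the supporting lemmas afterwards.

\subsection{Proof of Theorem~\ref{thm:upper}}
The parameters satisfy $u_k/n_k=4^{-k}$, $2\le u_{k+1}/u_k\le4$ and $8\le n_{k+1}/n_k\le16$. Since $h_k\le128\cdot4^{K-k}$,
\begin{equation}\label{eq:h}
16^{K-k}\le Ah_k\quad\Longrightarrow\quad h_k=O(\log(2+A)).
\end{equation}
Let $m_k=\rho_k/(1-\rho_k)\in[n_k-1,n_k]$. The update preserves the condition $|x_{t,k}|\le m_k$.

\paragraph{A path of projections.} Draw independent thresholds $U_k\in[u_k,2u_k]$ with distribution functions $g_k$, once and for all. Expectations in this proof are over the thresholds, with the bits fixed. For a state $x=(x_0,\dots,x_K)$, set
\[
M_K=x_K-U_K,\qquad M_k=\Pi_{[x_k-U_k,\,x_k+U_k]}[M_{k+1}]\quad(k<K).
\]
Each $M_k$ equals $x_j\pm U_j$ for some $j\ge k$. It is nondecreasing in $x$, and adding a constant to all coordinates of $x$ adds that constant to $M_k$. In particular, it is $1$-Lipschitz in the maximum norm.

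Almost surely, $M_k$ has the sign of $x_k$ if $|x_k|>U_k$, and the sign of $M_{k+1}$ otherwise (negative when $k=K$). By independence, the variable $v$ of FSS equals $\Pr[M_k>0]$ after level $k$ is processed. Hence $w_t=\Pr[M_0>0]$ at the state $x_t$, and FSS is monotone.

It suffices to consider the comparators $0$ and $1$. We treat $1$, for which the regret in round $t$ is $r_t=b_t(1-w_t)$. The comparator $0$ follows by negating $b$, $x$ and $M$. This only replaces the starting point by $M_K=x_K+U_K$, and no step below depends on which endpoint is used.

Define the potentials
\[
Q_i=M_0^-+\sum_{k<i}(M_k-M_{k+1})^+,\qquad0\le i\le K,
\]
and write $Q_{t,i}$ for their values at $x_t$. They are nonnegative and nondecreasing in $i$, and $Q_{t,0}\le n_0+2u_0=3h_0$.

We split round $t$ into a \emph{shift}, which adds $b_t$ to all coordinates, and a \emph{decay} $x_k(\tau)=e^{-\tau/n_k}(x_{t,k}+b_t)$ for $\tau\in[0,1]$. Dots denote derivatives in $\tau$. Let $\delta_{t,i}=\int_0^1(\dot M_i)^+d\tau$. The next two lemmas hold for any initial state with $|x_{1,k}|\le m_k$.

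\begin{lem}\label{lem:step}
For all $t$ and $i$, we have $r_t+\E[Q_{t+1,i}-Q_{t,i}+\delta_{t,i}]\le O(\sigma_{t,i})$, where
\[
\sigma_{t,i}=4^{-K}+\sum_{j\ge i}4^{-j}\,\ind\big[|x_{t,j}|\le3u_j\big]\le3\cdot4^{-i}.
\]
\end{lem}

\begin{lem}\label{lem:switch}
For each $k<K$ there are random variables $W_{t,k}\in[0,2n_{k+1}]$, equal to $0$ when $x_t=0$, such that
\begin{align}
W_{t+1,k}&\le\rho_{k+1}W_{t,k}+\delta_{t,k},\label{eq:W1}\\
Q_{t,k+1}-Q_{t,k}&\le W_{t,k}+14u_k\chi_{t,k},\qquad\chi_{t,k}=\ind\big[|x_{t,k}-x_{t,k+1}|\le210u_k\big].\label{eq:W2}
\end{align}
\end{lem}
A slower level has a smaller cost per round but a larger potential. Lemma~\ref{lem:switch} says that the spare term $\delta$ of Lemma~\ref{lem:step} pays for this increase.

\paragraph{Static regret.} By \eqref{eq:W2}, $Q_{1,K}=O(u_K)=O(\sqrt H)$. Summing Lemma~\ref{lem:step} with $i=K$ gives the bound.

\paragraph{Discounted regret.} Let $I\le K$ be the largest index with $16n_I\le n$. We claim that $\DR(n)=O(n4^{-I})$. If no such index exists, we put $I=0$ and the claim is trivial.

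Otherwise, let $p_k=4n_{k+1}/n$ for $k<I$. These weights sum to less than $1$, and we let $p_I$ be the remainder. Put
\[
P_t=\sum_{i\le I}p_iQ_{t,i}+\sum_{k<I}p_kW_{t,k}.
\]
By \eqref{eq:W2}, $0\le P_t\le2\sum_{k<I}W_{t,k}+O(u_I)$. We average Lemma~\ref{lem:step} with weights $p_i$, and use \eqref{eq:W1} together with $p_k(1-\rho_{k+1})\ge2/n$. This yields
\[
r_t+\E[P_{t+1}-P_t]\le O\Big(\sum_{i\le I}p_i4^{-i}\Big)-\frac2n\sum_{k<I}\E W_{t,k}.
\]
For $k<I$ we have $p_k4^{-k}=16u_{k+1}/n$, and also $u_I/n\le4^{-I}$. Adding $\E P_t/n$ to both sides therefore gives
\[
r_t+\E[P_{t+1}-\lambda P_t]\le O(4^{-I}).
\]
The discounted sum of these inequalities telescopes. Since $P_1=O(u_I)=O(n4^{-I})$, the claim follows.

If $I=K$, then $n4^{-I}=n/\sqrt H$. If $I<K$, then $n<256n_I$. This gives $n4^{-I}\le16\sqrt{nh_I}$ and $16^{K-I}\le256h_IH/n$, and \eqref{eq:upD} follows from \eqref{eq:h}.

\paragraph{Interval regret.} Cut an interval $J$ of length $L$ into consecutive phases $J_0,\dots,J_I$. Phase $k<K$ has $\ell_k=3(k+1)n_{k+1}$ rounds, phase $K$ has no limit, and the last phase $I$ may be incomplete. Let $t_k$ be the first round of $J_k$. For $k<I$, iterating \eqref{eq:W1} and using $16<e^3$ gives
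\[
W_{t_{k+1},k}\le2n_{k+1}e^{-3(k+1)}+\sum_{t\in J_k}\delta_{t,k}\le2h_{k+1}+\sum_{t\in J_k}\delta_{t,k}.
\]
Apply Lemma~\ref{lem:step} with $i=k$ throughout $J_k$, and apply \eqref{eq:W2} at time $t_{k+1}$. The $\delta$ terms cancel, leaving
\begin{equation}\label{eq:master}
\sum_{t\in J}r_t\le3h_0+\sum_{k<I}\big(2h_{k+1}+14u_k\chi_{t_{k+1},k}\big)+O\Big(\sum_{k\le I}\sum_{t\in J_k}\sigma_{t,k}\Big).
\end{equation}
Since $\ell_k4^{-k}=O((k+1)u_k)$, the right side is $O((I+1)u_I+L/\sqrt H)$.

If $I\ge1$, then $L\ge\ell_{I-1}=3In_I$. So $I\le\log L$, and
\[
(I+1)u_I\le2I\sqrt{h_In_I}=O\big(\sqrt{Lh_I\log(2L)}\big).
\]
If $I=0$, then $L\le48h_0$, and the trivial bound $L$ on the regret is of at most this order too. It remains to bound $h_I$. If $I=K$, it equals $128$. Otherwise $L\le\sum_{k\le I}\ell_k=O(16^Ih_I\log(2L))$, and \eqref{eq:h} gives $h_I=O(\log(2+H\log(2L)/L))$. The right side of \eqref{eq:upSA} is nondecreasing in $L$ up to a constant factor, so shorter intervals are covered as well.

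\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\xi_1,\xi_2,\dots$ be independent with density $p(x)=4\cos^2(2\pi x)$ on $[-\frac14,\frac14]$. Let $\one$ be the all-ones vector, and let $\one_m$ be the indicator vector of the last $m$ coordinates.

\begin{lem}\label{lem:shift}
There is an absolute constant $c_0\ge1$ such that, for every measurable $\phi:\R^t\to[0,1]$, $0\le m\le t$ and $0<\epsilon\le1/8$,
\[
\E\,\phi(\xi+2\epsilon\one_m)\le e^{c_0m\epsilon^2}\sqrt{\E\,\phi(\xi)}+c_0m\epsilon^3.
\]
\end{lem}
Write $\E^\mu$ for expectation under the stationary data $b_t=\mu+\xi_t$. Write $\E^{\mu,t_0}$ for expectation under $b_t=\mu-\frac14\ind[t\le t_0]+\xi_t$. The next lemma is the only place where the proof uses monotonicity.

\begin{lem}\label{lem:stale}
Let $c_1=(6c_0)^{-1/2}$, let $L$ exceed an absolute constant, let $1\le\Gamma\le L^{1/4}$, and put $\epsilon=c_1\sqrt{\Gamma\log L/L}$. Suppose $0\le s\le L\le t_0$. Then every monotone $\phi:[\mu-\frac12,\mu+\frac12]^{t_0+s}\to[0,1]$ satisfies
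\[
\E^{\mu,t_0}\phi\le\tfrac14+2e^\Gamma\,\E^{\mu-\epsilon}\phi.
\]
\end{lem}

The claimed bound decreases with $R$, so we may take $R$ to be the exact static regret. A nonzero bit in the first round alone forces $R\ge1/2$. Put $X=T\sqrt{\log L}/(R\sqrt L)\le2T$.

Suppose first that $c_1X<32e$. Covering $[T]$ by at most $2T/L$ intervals gives
\[
\SA(L)\ge\frac{RL}{2T}=\frac{\sqrt{L\log L}}{2X},
\]
which suffices because $X=O(1)$.

Otherwise, let $\Gamma=\log(c_1X/32)\in[1,L^{1/4}]$, take $\epsilon$ from Lemma~\ref{lem:stale}, and set $\mu=\epsilon/2$. Under $\E^{-\epsilon/2}$, the expected regret against $0$ is $\frac\epsilon2\sum_t\E^{-\epsilon/2}w_t\le R$. The blocks $(jL,(j+1)L]\subseteq[T]$ with $j\ge1$ cover at least $T/2$ rounds. So on one of them, say $J=(t_0,t_0+L]$,
\[
\frac1L\sum_{t\in J}\E^{-\epsilon/2}w_t\le\frac{4R}{\epsilon T}\le\frac4{c_1X}=\frac{e^{-\Gamma}}8.
\]
Lemma~\ref{lem:stale}, applied to each $w_t$ with $t\in J$, gives $\frac1L\sum_{t\in J}\E^{\mu,t_0}w_t\le\frac12$. Under $\E^{\mu,t_0}$, the expected regret on $J$ against $1$ is thus at least $\epsilon L/4=\frac{c_1}4\sqrt{L\Gamma\log L}$. Since $\Gamma=\Omega(\log(2+X^2))$, the theorem follows.

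\subsection{Proof of Theorem~\ref{thm:square}}
\paragraph{Upper bound.} Take $K=\lceil\log_4T\rceil$, so that $4^{-K}\le1/T$ and $h_k=O(\log T)$. Let $x_{t,k}$ be the sums that FSS forms from $b_1,\dots,b_{t-1}$. For $z\in[0,1]$, let $w^z_t$ be the output of FSS at the state $(x_{t,k}-zm_k)_k$. Because $\rho_k(m_k+1)=m_k$, this is a run of FSS on the bits $b_t-z$ from the initial state $(-zm_k)_k$. We play
\[
w_t=\int_0^1w_t^z\,dz,
\]
which is a nondecreasing function of $x_t$.

Among functions $\omega:[0,1]\to[0,1]$ with integral $w_t$, the indicator of $[0,w_t]$ minimizes $\int_0^1(z-b_t)\omega(z)\,dz$. Hence, for every comparator $w$,
\[
(w_t-b_t)^2-(w-b_t)^2=2\int_w^{w_t}(z-b_t)\,dz\le2\int_0^1(b_t-z)\big(\ind[z<w]-w^z_t\big)\,dz.
\]
The last integrand is the regret of run $z$ against the comparator $\ind[z<w]$. So it suffices to integrate \eqref{eq:master} over $z$.

The set of $z$ with $|x_{t,j}-zm_j|\le3u_j$ has measure at most $6u_j/m_j=O(4^{-j})$. Therefore $\int\sigma_{t,k}\,dz=O(1/T+16^{-k})$. Likewise, $\int\chi_{t,k}\,dz\le420u_k/(m_{k+1}-m_k)=O(4^{-k})$. Apart from $O(1/T)$ per round, phase $k<K$ thus contributes
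\[
O\big(h_k+u_k4^{-k}+\ell_k16^{-k}\big)=O\big((k+1)\log T\big),
\]
and phase $K$ contributes $O(1)$. There are $O(\log(2L))$ phases, which gives the bound.

\paragraph{Lower bound.} Let $T$ be large. We may assume that the static regret is at most $\sqrt T$. In any round in which $b_t$ has mean $\mu$, the expected regret against the comparator $\mu$ is $\E(w_t-\mu)^2\ge0$.

Draw $t_0$ uniformly from the integers in $[T/4,T/2]$, and let $\Gamma=\frac18\log T$. For an integer $s\in[\log^4T,T^{1/8}]$, put
\[
\epsilon_s=c_1\sqrt{\Gamma\log s/s},\qquad\phi=\ind\big[w_{t_0+s+1}>\tfrac12-\tfrac{\epsilon_s}2\big].
\]
The function $\phi$ is monotone. Under $\E^{1/2-\epsilon_s}$, a round with $\phi=1$ costs at least $\epsilon_s^2/4$. So the average of $\E^{1/2-\epsilon_s}\phi$ over $t_0$ is $O(T^{-1/2}\epsilon_s^{-2})=O(T^{-3/8})$. By Lemma~\ref{lem:stale} with $L=s$, the average of $\E^{1/2,t_0}\phi$ is at most $\frac14+O(T^{-1/4})\le\frac12$.

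Under $\E^{1/2,t_0}$, a round with $\phi=0$ costs at least $\epsilon_s^2/4$. On average over $t_0$, the expected regret on $(t_0,T]$ against $\frac12$ is therefore at least
\[
\sum_s\frac{\epsilon_s^2}8=\Omega\Big(\log T\sum_{\log^4T\le s\le T^{1/8}}\frac{\log s}s\Big)=\Omega(\log^3T).
\]

\subsection{Proof of Theorem~\ref{thm:three}}
By splitting the experts into three groups with identical gains inside each group, we may assume $N=3$.

\paragraph{Subadditivity.} Let $a$ be a sequence with entries in $[-\frac12,\frac12]$. For $i\ne j$, let $F_{ij}(a)$ be the weight of expert $i$ after the history in which $i$ gains $a/2$, $j$ gains $-a/2$, and the third expert always gains $-1$. The values $F_{ij}(a)$ and $F_{ji}(-a)$ refer to the same history, so their sum is at most $1$.

Suppose that $a$, $a'$ and $a+a'$ all have entries in $[-\frac12,\frac12]$. Let $w$ be the decision after experts $i,j,l$ gain $a,0,-a'$ respectively. In this history, every advantage is at most $\frac12$ per round. In the history defining $F_{ij}$, the advantage of $i$ over the third expert is at least $\frac34$. Monotonicity gives
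\[
w^i\le F_{ij}(a),\qquad w^j\le F_{jl}(a'),\qquad w^l\le F_{li}(-a-a')\le1-F_{il}(a+a').
\]
The weights sum to $1$, so $F_{il}(a+a')\le F_{ij}(a)+F_{jl}(a')$. Summing over the six orderings of the experts shows that $F=\sum_{i\ne j}F_{ij}$ satisfies
\begin{equation}\label{eq:sub}
F(a+a')\le F(a)+F(a').
\end{equation}

\paragraph{Amplifying an undetectable change.} Let $\kappa=\lceil2\sqrt{c_0L}\rceil$ and $\epsilon=1/(4\kappa)$, so that $c_0L\epsilon^2\le1/64$. Put $\bar F_t=\E F(\xi-\epsilon\one)$, with sequences of length $t-1$. In the history defining $F_{ij}(\xi-\epsilon\one)$, expert $j$ has the best mean and leads $i$ by $\epsilon$. Hence $\sum_t\bar F_t\le6R/\epsilon=24\kappa R$. On some block $J=(t_0,t_0+L]\subseteq[T]$, the average of $\bar F_t$ is then at most $48\kappa R/T$.

For $t=t_0+s+1\in J$, let $a=-\epsilon\one+2\epsilon\one_s\in\R^{t-1}$. Markov's inequality and Lemma~\ref{lem:shift} give
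\[
\Pr\big[F(a+\xi)>16\bar F_t\big]\le\frac{e^{1/64}}4+\frac1{64}<\frac12.
\]
Since $\xi$ is symmetric, some realization has both $F(a+\xi)$ and $F(a-\xi)$ at most $16\bar F_t$. Repeated use of \eqref{eq:sub} gives $F(2a)\le32\bar F_t$, and then $F(2\kappa a)\le32\kappa\bar F_t$.

The vectors $2\kappa a$ are the prefixes of one sequence, which equals $-\frac12$ up to time $t_0$ and $\frac12$ afterwards. Consider the corresponding history for the pair $(1,2)$. On $J$, expert $1$ leads both rivals by at least $\frac12$ per round. Its average weight is at most $1536\kappa^2R/T=O(LR/T)$, which is at most $\frac12$ when $c$ is small. The regret against expert $1$ on $J$ is therefore at least $L/4$.

\paragraph{Discounted regret.} Fix an expert. Let $r_t\in[-2,2]$ be the regret against it in round $t$, and let $D_t=\sum_{s\le t}(1-1/n)^{t-s}r_s$. Then $|D_t|\le2n$ and
\[
r_t=D_t-D_{t-1}+D_{t-1}/n.
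\]
Suppose that $\DR(n)\le C\sqrt n$ for all $n\in[T]$, with $C\ge1$. Summing the identity over $[T]$ with $n=T$ shows that we can take $R=2C\sqrt T$.

Now let $n=\lceil65C^2\rceil$ and $L=32n$. If $L\le\min\{T,cT/R\}$, summing the identity over $J$ gives $8n\le4n+32C\sqrt n$. This says $n\le64C^2$, which is false. So $L>\min\{T,cT/R\}$, and $C=\Omega(T^{1/6})$.

\subsection{Proof of Lemma~\ref{lem:step}}
For $k<K$, define
\[
S_k=\max\{x_k-M_{k+1}^+,\;-x_k-M_{k+1}^-\},\qquad V_k=(S_k-U_k)^+.
\]
Note that $S_k$ does not depend on $U_k$. According to the outcome of the projection,
\[
V_k=\begin{cases}
M_k^+-M_{k+1}^+,&M_k=x_k-U_k>M_{k+1},\\
M_k^--M_{k+1}^-,&M_k=x_k+U_k<M_{k+1},\\
0,&M_k=M_{k+1}.
\end{cases}
\]
In each case, $(M_k-M_{k+1})^+=V_k+M_{k+1}^--M_k^-$. Consequently,
\begin{equation}\label{eq:Q}
Q_i=M_i^-+\sum_{k<i}V_k.
\end{equation}
During a round, each $x_j$ stays within $3$ of $x_{t,j}$, so $S_k$ stays within $6$ of its initial value. All quantities are Lipschitz in $\tau$, and two Lipschitz functions have the same derivative almost everywhere on the set where they agree. In particular, $\dot M_k=-x_j/n_j$ for almost every $\tau$ at which $M_k=x_j\pm U_j$. All derivatives below are meant in this sense.

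\paragraph{The shift.} The differences $M_k-M_{k+1}$ do not change. Moreover,
\[
b_t\ind[M_0\le0]+(M_0+b_t)^--M_0^-\le\ind\big[|M_0|\le1\big],
\]
because the left side equals $(M_0+b_t)^+$ if $M_0\le0$ and $(M_0+b_t)^-$ otherwise. So $r_t$ plus the expected change of $Q_i$ in the shift is at most $\Pr[|M_0|\le1]$.

\paragraph{The decay of $M_i^-$.} Let $M_i=x_j\pm U_j$ with $j\ge i$. The quantity $\frac d{d\tau}M_i^-+(\dot M_i)^+$ equals $x_j^+/n_j$ if $M_i<0$, and $x_j^-/n_j$ if $M_i\ge0$. It can be nonzero only if $|x_j|\le U_j$. In that case it is at most $2\cdot4^{-j}$, and $|x_{t,j}|\le3u_j$. Thus the change of $M_i^-$ in the decay, plus $\delta_{t,i}$, is at most $2\sigma_{t,i}$.

\paragraph{The decay of $V_k$.} We claim that
\begin{equation}\label{eq:V}
\dot V_k\le-\tfrac12\,4^{-k}\,\ind[V_k>0].
\end{equation}
The derivative vanishes where $V_k=0$. Where $V_k>0$, we may assume by symmetry that $M_k=x_k-U_k>M_{k+1}^+$. Then $V_k=M_k-M_{k+1}^+$, and
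\[
\dot M_k=-\frac{M_k+U_k}{n_k}\le-\frac{M_k}{n_k}-4^{-k}.
\]
If $M_{k+1}\le0$, this proves \eqref{eq:V}. If $M_{k+1}=x_j\pm U_j>0$ with $j>k$, we add the bound
\[
-\dot M_{k+1}=\frac{x_j}{n_j}\le\frac{M_{k+1}+2u_j}{n_j}\le\frac{M_k}{n_k}+\frac{4^{-k}}2.
\]

Now evaluate $M_0$ and $S_k$ at the start of the round. If $U_k<S_k-6$, then $V_k>0$ throughout the decay. Combining the three steps with \eqref{eq:Q} gives
\begin{equation}\label{eq:pre}
r_t+\E[Q_{t+1,i}-Q_{t,i}+\delta_{t,i}]\le2\sigma_{t,i}+\Pr\big[|M_0|\le1\big]-\sum_{k<i}\frac{4^{-k}}2\,\E\,g_k(S_k-6).
\end{equation}

\paragraph{The probability of a near tie.} Put $Z_k=1/(e^{\theta_ku_k}-1)\le e^{-2(K-k)}$. Almost everywhere,
\begin{equation}\label{eq:g}
g_k'\le\theta_k(g_k+Z_k)\le2\theta_k.
\end{equation}
Suppose $|M_0|\le1$. Let $k$ be the least index with $M_k\ne M_{k+1}$, or $k=K$ if there is none. Then $M_0=M_k=x_k\pm U_k$, so $\big||x_k|-U_k\big|\le1$. By \eqref{eq:g}, this last event has probability at most $4\theta_k\ind[|x_k|\le3u_k]$. The indices $k\ge i$ therefore contribute $O(\sigma_{t,i})$ in total.

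Consider $k<i$, and say that $M_k=x_k-U_k>M_{k+1}$; the other case is symmetric. Then $M_{k+1}^+\le1$ and $x_k\ge127$, so $S_k-U_k=M_k-M_{k+1}^+\in[-2,2]$. Given $U_{k+1},\dots,U_K$, the probability that $|S_k-U_k|\le2$ is at most
\[
g_k(S_k+2)-g_k(S_k-6)\overset{\eqref{eq:g}}{\le}(e^{8\theta_k}-1)\big(g_k(S_k-6)+Z_k\big)\le\frac{4^{-k}}4\big(g_k(S_k-6)+Z_k\big).
\]
The terms with $g_k$ are absorbed by the last sum in \eqref{eq:pre}. The others add up to at most $\sum_k4^{-k}e^{-2(K-k)}=O(4^{-K})$, because $4<e^2$.

\subsection{Proof of Lemma~\ref{lem:switch}}
Let $y=x_k-x_{k+1}$ and $\gamma=n_{k+1}/(n_{k+1}-n_k)\in[\frac{16}{15},\frac87]$. Define
\[
Y=(M_k-x_k-U_k)+\gamma y,\qquad W_k=Y^+,
\]
and let $W_{t,k}$ be the value of $W_k$ at $x_t$. The bracket lies in $[-4u_k,0]$, so $\gamma y-4u_k\le Y\le\gamma y$. This shows that $W_{t,k}\le2n_{k+1}$, and that $W_{t,k}=0$ when $x_t=0$.

The shift leaves $Y$ unchanged. Since $(\gamma-1)/n_k=\gamma/n_{k+1}$, during the decay we have
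\[
\dot Y=\dot M_k-\frac{\gamma y}{n_{k+1}}\le\dot M_k-\frac Y{n_{k+1}}.
\]
Hence $\dot W_k\le(\dot M_k)^+-W_k/n_{k+1}$ almost everywhere, and integration gives \eqref{eq:W1}.

For \eqref{eq:W2}, note that $Q_{k+1}-Q_k=(M_k-M_{k+1})^+\le(y+10u_k)^+$. This is $0$ when $y<-10u_k$, and at most $10u_k$ when $-10u_k\le y\le0$. When $y>0$, it exceeds $W_k$ by at most $14u_k-y/15$, which is negative for $y>210u_k$.

\subsection{Proof of Lemma~\ref{lem:shift}}
Let $q(x)=p(x-2\epsilon)$ and $A=\{x:p(x)\ge\epsilon^2\}$. The function $\sqrt p$ is $4\pi$-Lipschitz on $\R$, so $|q-p|=O(\epsilon\sqrt p+\epsilon^2)$. On $A$, this gives $(q-p)^2/p=O(\epsilon^2)$. Outside $A$, both densities are $O(\epsilon^2)$ and vanish off a set of measure $O(\epsilon)$, so each has mass $O(\epsilon^3)$ there. Consequently,
\[
\int_A\frac{q^2}p=\int_A\Big(\frac{(q-p)^2}p+2q-p\Big)\le1+O(\epsilon^2).
\]
The probability that one of the $m$ shifted coordinates falls outside $A$ is $O(m\epsilon^3)$. By the Cauchy--Schwarz inequality and $\phi^2\le\phi$, the complementary event contributes at most $(\int_Aq^2/p)^{m/2}\sqrt{\E\,\phi(\xi)}$.

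\subsection{Proof of Lemma~\ref{lem:stale}}
Let $m=\lceil3L/\log_2L\rceil$. For large $L$, we have $m\le3L/\log L\le L$ and $8\epsilon\le L^{-1/3}\le2^{-L/m}$.

Let $b$ be the history of length $t_0+s$ under $\E^{\mu,t_0}$, and let $b'=(\mu-\epsilon)\one+\xi+2\epsilon\one_m$ with the same noise. For every $\lambda\in(0,1)$,
\[
(1-\lambda)\sum_t\lambda^{t_0+s-t}(b'_t-b_t)=-\epsilon(1-\lambda^{t_0+s})+2\epsilon(1-\lambda^m)+\tfrac14\lambda^s(1-\lambda^{t_0}).
\]
If $\lambda^m\le\frac12$, the second term offsets the first. Otherwise $\lambda^s\ge2^{-L/m}\ge8\epsilon$. Since $s\le t_0$, we also have $1-\lambda^{t_0+s}\le2(1-\lambda^{t_0})$, so the third term offsets the first.

Thus $b\preceq b'$ for every realization of the noise, and $\phi(b)\le\phi(b')$. For large $L$, we have $c_0m\epsilon^2\le\Gamma/2$ and $c_0m\epsilon^3\le1/8$. Lemma~\ref{lem:shift} now gives
\[
\E^{\mu,t_0}\phi\le\sqrt{e^\Gamma\,\E^{\mu-\epsilon}\phi}+\tfrac18\le2e^\Gamma\,\E^{\mu-\epsilon}\phi+\tfrac14.
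\]

\section{Conclusion}\label{sec:con}
For two experts, an increasing function of discounted sums is enough for uniform discounted regret. It is not enough for optimal regret on intervals, where it loses a factor $\sqrt{\log L}$, and for the squared loss the adaptive regret loses a factor $\log^2T$. Both losses are tight. For three experts the loss is polynomial, and we have not determined whether the exponent $1/6$ is optimal. It is also open what is possible for many experts if monotonicity is required only when an expert's own gains change.

\end{document}
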